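\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\dd}[2]{\langle #1, #2\rangle}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\gb}{\hat{\mathbf{g}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Os}{\mathcal{O}_s}
\newcommand{\Of}{\mathcal{O}_f}
\newcommand{\E}{\mathbb{E}}

\title{\textsc{MixedGrad} Revisited: A Short Proof of the $O(1/T)$ Convergence Rate for Mixed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

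\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mahdavi and Jin states that $T$ sampled losses and $O(\ln T)$ full gradients suffice to minimize an average of smooth convex functions to accuracy $O(1/T)$ with high probability. We give a short proof of this guarantee, with the same assumptions, oracle calls, failure probability and error bound. The proof follows a single number, the regret of an epoch: the variance of the stochastic gradients bounds the regret, and the regret bounds the variance. One correction is unavoidable, because the theorem is false for their \textsc{MixedGrad} algorithm as printed. We prove it for the algorithm that remains when the regularizer, the shrinking domain and the decay of the step size are deleted, and we show that each deletion is necessary.
\end{abstract}

\section{Introduction}

Fitting a model to $n$ training examples commonly leads to the problem
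\begin{equation}\label{eqn:problem}
\min_{\w\in\W}\ \G(\w):=\frac1n\sum_{i=1}^n g_i(\w),
\end{equation}
where the losses $g_i$ are convex and $\beta$-smooth and the convex domain $\W$ lies in a ball of radius $R$. Gradient descent has error $O(1/T)$ after $T$ steps~\cite{nesterov}, but every step reads all the data. Stochastic gradient descent reads one example per step, and its noise limits it to $O(1/\sqrt T)$~\cite{nemirovsky}. Mahdavi and Jin~\cite{mj} (see also~\cite{mzj}) proposed \textbf{mixed optimization}, in which a method may use both
\begin{itemize}
\item a stochastic oracle $\Os$, which returns $g_i$ for an independent, uniformly random index $i$, and
\item a full gradient oracle $\Of$, which returns $\nabla\G(\w)$ at a requested point $\w\in\W$.
\end{itemize}
Their Theorem~1 reads as follows. Let $\delta\le e^{-9/2}$ and $T_1=300\ln(m/\delta)$. After $m$ calls to $\Of$ and $T=T_1(2^{2m}-1)/3$ calls to $\Os$, the output $\wb_{m+1}$ of \textsc{MixedGrad} satisfies, with probability at least $1-2\delta$,
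\begin{equation}\label{eqn:target}
\G(\wb_{m+1})-\min_{\w\in\W}\G(\w)\le\frac{80\beta R^2}{2^{2m-2}}.
\end{equation}
Their argument tracks the minimizers of a sequence of regularized problems inside shrinking balls. It needs two applications of Bernstein's inequality, a perturbation bound for the minimizers, and an infinite auxiliary run of the algorithm. Later analyses~\cite{ay,cb} are shorter, but they bound only the expected error (see Table~\ref{table:results}). This leaves the question:
\begin{quote}
\emph{Does the full high-probability guarantee~\eqref{eqn:target} have a short and elementary proof?}
\end{quote}

We show that it does. Let $S_k$ be the regret of the $k$th epoch against the best point in hindsight, and let $V_k$ be the sum over that epoch of the conditional second moments of the random part of the gradient. When $\beta=R=1$, the proof comes down to two inequalities,
\[
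S_k\le 700L+\frac{V_k}{50}
\qquad\text{and}\qquad
V_k\le 2S_k+16S_{k-1}.
\]
The first holds with probability at least $1-e^{-L}$ for $L\ge4$, and the second always holds. So the regret stays bounded while the epochs grow, which is the $O(1/T)$ rate.

We do not prove~\eqref{eqn:target} for the algorithm as printed in~\cite{mj}, because for that algorithm it is false: on a one-dimensional quadratic the error never falls below $1/14$ (Proposition~\ref{prop:false}). We delete three devices from the algorithm, each of which by itself rules out~\eqref{eqn:target}. The hypotheses and the conclusion of the theorem are kept in full.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|l|}
\hline
\textbf{Analysis} & \textbf{Guarantee} & \textbf{Uses initial error} & \textbf{Quantities tracked}\\
\hline\hline
\textsc{MixedGrad}~\cite{mj} & high probability (claimed) & no & regularized minimizers and values\\
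\hline
SVRG$^{++}$~\cite{ay} & expectation & yes & values, distance to a minimizer\\
\hline
SVRG OL~\cite{cb} & expectation & yes & values, regret against a minimizer\\
\hline
This paper & high probability & no & regret\\
\hline
\end{tabular}
\caption{Analyses of the $O(1/T)$ rate with $O(\ln T)$ full gradients. The initial error is $\G(\wb_1)-\min_\W\G$.}
\label{table:results}
\end{table}

\paragraph{Outline} Section~\ref{sec:related} reviews earlier proofs and names the ideas we borrow. Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:algorithm} gives the algorithm and the main theorem, Section~\ref{sec:analysis} proves it, and Section~\ref{sec:conclusion} concludes. Three short lemmas and the counterexamples are proved in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Variance Reduction without Strong Convexity} The gradient estimator of~\cite{mj} was also introduced, for strongly convex problems, in~\cite{jz,zmj}. It is now known by the name SVRG, and its proximal form is analyzed in~\cite{xz}. The works closest to ours are those of Allen-Zhu and Yuan~\cite{ay} and of Cutkosky and Busa-Fekete~\cite{cb}; see also the lecture notes~\cite{chewi}. The first runs SVRG with a constant step size and doubling epochs, and telescopes a potential across epochs. Our algorithm differs from theirs only in constants and in the starting point of an epoch, and we claim no novelty for it. The second feeds the estimator to an adaptive online learner. It already contains the idea that regret and variance bound each other.

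Neither result gives~\eqref{eqn:target}. Markov's inequality would turn their bounds into ones with $1/\delta$ in place of $\ln(1/\delta)$, and independent repetition would multiply the calls to $\Of$. Both bounds involve the initial error, which $\beta R^2$ does not control on a constrained domain. Both also estimate the variance through function values at a minimizer, as in~\cite{jz}. The inequality behind that estimate can fail for functions that are smooth only on $\W$~\cite{drori}, which is the assumption of~\cite{mj}. Our Lemma~\ref{lem:variance} replaces this step, and it is the one ingredient we have not found in the literature. With it, the analysis of an epoch uses no minimizer and no function values, and no distance is carried from one epoch to the next.

\paragraph{Regret and Concentration} Our other tools are standard, and we prove what we need of them. Lemma~\ref{lem:regret} is Zinkevich's regret bound~\cite{zinkevich}, with the fixed part of the gradient telescoped as in~\cite{mj}. Running a second descent sequence on the noise is a device of Nemirovski et al.~\cite{njls}, used with variance reduction in~\cite{am}. Lemma~\ref{lem:tail} is the exponential moment calculation behind Freedman's inequality~\cite{freedman}, in the form of~\cite{bllrs}. Absorbing the variance of a martingale into the quantity being bounded is familiar from~\cite{kt,hlr}. Recent high-probability analyses of other variance-reduced schemes include~\cite{luo,zhm}.

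\section{Preliminaries}\label{sec:prelim}

The norm is Euclidean. The domain $\W\subset\mathbb{R}^d$ is nonempty, closed, convex and contained in a ball of radius $R$, and $\Pi_\W$ denotes the projection onto it. As in~\cite{mj}, each $g_i$ is a differentiable convex function that is $\beta$-smooth on $\W$.

\begin{definition}[Smoothness]
A differentiable function $f$ is $\beta$-smooth on a convex set if, for all $\x,\y$ in that set,
\[
f(\x)\le f(\y)+\dd{\nabla f(\y)}{\x-\y}+\frac\beta2\|\x-\y\|^2 .
\]
\end{definition}

We use smoothness only in a classical equivalent form, the Baillon--Haddad inequality~\cite{bh}. If $f$ is convex and $\beta$-smooth on an open convex set, then
\begin{equation}\label{eqn:coco}
\|\nabla f(\x)-\nabla f(\y)\|^2\le\beta\,\dd{\nabla f(\x)-\nabla f(\y)}{\x-\y}
\end{equation}
for all $\x,\y$ in that set; see~\cite{pv} and \cite[Theorem~3.1(b)]{ww}.

We may assume that $\W$ has nonempty interior. Otherwise we work in its affine hull, which changes gradients only by components that $\Pi_\W$ ignores. Gradients of differentiable convex functions are continuous, so each $g_i$ then satisfies~\eqref{eqn:coco} on all of $\W$. In particular, $\|\nabla g_i(\x)-\nabla g_i(\y)\|\le\beta\|\x-\y\|\le2\beta R$ on $\W$.

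\section{Mixed Gradient Descent with a Fixed Step Size}\label{sec:algorithm}

Algorithm~\ref{alg:1} runs in $m$ epochs, each four times as long as the one before. Subscripts count epochs and superscripts count iterations. Epoch $k$ computes one full gradient, at $\wb_k$, and uses it to correct every sampled gradient. The average of its iterates becomes $\wb_{k+1}$.

\begin{algorithm}[t]
\caption{\textsc{MixedGrad} with fixed domain, fixed step size and no regularizer}\label{alg:1}
\textbf{Input:} step size $\eta$, length $T_1$ of the first epoch, number of epochs $m$, any point $\wb_1\in\W$
\begin{algorithmic}[1]
\FOR{$k=1,\dots,m$}
  \STATE Obtain $\nabla\G(\wb_k)$ from $\Of$ and set $\w_k^1=\Pi_\W\big(\wb_k-\eta\nabla\G(\wb_k)\big)$
  \FOR{$t=1,\dots,T_k$}
    \STATE Obtain $g_{i_k^t}$ from $\Os$ and set $\gb_k^t=\nabla\G(\wb_k)+\nabla g_{i_k^t}(\w_k^t)-\nabla g_{i_k^t}(\wb_k)$
    \STATE Set $\w_k^{t+1}=\Pi_\W\big(\w_k^t-\eta\,\gb_k^t\big)$
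  \ENDFOR
  \STATE Set $\wb_{k+1}=\frac1{T_k}\sum_{t=1}^{T_k}\w_k^t$ and $T_{k+1}=4T_k$
\ENDFOR
\end{algorithmic}
\textbf{Return} $\wb_{m+1}$
\end{algorithm}

The original \textsc{MixedGrad} has the same epochs and the same estimator $\gb_k^t$. It takes $\wb_1=\mathbf 0$, starts epoch $k$ at $\wb_k$, and includes that point in the average. In our coordinates its update~\cite[Eq.~(5)]{mj} is
\begin{equation}\label{eqn:old}
\w_k^{t+1}=\Pi_{\W\cap\{\w:\,\|\w-\wb_k\|\le\Delta_k\}}\big(\w_k^t-\eta_k(\gb_k^t+\lambda_k\w_k^t)\big).
\end{equation}
It thus has three further devices: a ball of radius $\Delta_k=2^{1-k}R$, a regularizer of weight $\lambda_k=2^{5-k}\beta$, and a decaying step size $\eta_k=2^{-k}/(\beta\sqrt{3T_1})$. The next proposition explains why we drop them. It plays no part in the convergence proof.

\begin{prop}\label{prop:false}
Let $n=1$, $\beta=R=1$, $\W=[-1,1]$ and $\bar w_1=0$. Fix $\delta\le e^{-9/2}$ and let $T_1=300\ln(m/\delta)$, rounded to an integer.
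\begin{itemize}
\item[(a)] For $g_1(w)=\frac12(w-1)^2$, the original \textsc{MixedGrad} has error greater than $1/14$ for every $m$. It therefore violates~\eqref{eqn:target} for all $m\ge7$.
\item[(b)] If any one of the three devices is restored to Algorithm~\ref{alg:1}, then on a linear loss the error is at least $2^{-m}/(4T_1)$. This violates~\eqref{eqn:target} for all large $m$.
\end{itemize}
\end{prop}

Algorithm~\ref{alg:1} calls $\Os$ exactly $T=\sum_kT_k=T_1(2^{2m}-1)/3$ times and $\Of$ exactly $m=O(\ln T)$ times. These are the budgets of~\cite{mj}, and the following theorem gives their bound.

\begin{thm}\label{thm:main}
Let $0<\delta\le e^{-9/2}$ and $m\ge1$. Run Algorithm~\ref{alg:1} with $\eta=1/(100\beta)$ and with $T_1=300\ln(m/\delta)$, rounded up or down. With probability at least $1-2\delta$,
\[
\G(\wb_{m+1})-\min_{\w\in\W}\G(\w)\ \le\ \frac{3000\,\beta R^2\ln(1/\delta)}{T}\ \le\ \frac{80\beta R^2}{2^{2m-2}} .
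\]
\end{thm}

The middle expression is slightly stronger than~\eqref{eqn:target}, which in terms of $T$ has $\ln(m/\delta)$ in place of $\ln(1/\delta)$.

\section{Convergence Analysis}\label{sec:analysis}

Replacing $g_i(\w)$ by $g_i(R\w)/(\beta R^2)$, $\W$ by $\W/R$ and $\eta$ by $\eta\beta$ only rescales the iterates. So we take $\beta=R=1$, and $\W$ has diameter at most $2$. Define the regret of epoch $k$ by
\[
S_k=\max_{\x\in\W}\sum_{t=1}^{T_k}\dd{\nabla\G(\w_k^t)}{\w_k^t-\x},
\]
and put $S_0=T_1/4$. By convexity,
\begin{equation}\label{eqn:error}
0\le\G(\wb_{k+1})-\min_{\w\in\W}\G(\w)\le\frac{S_k}{T_k}.
\end{equation}
It remains to bound the regret, which we do one epoch at a time.

\begin{thm}\label{thm:epoch}
Let $\eta\le1/100$, $L\ge1/(25\eta)$ and $1\le k\le m$. With probability at least $1-e^{-L}$,
\[
S_k\le730L+\frac{S_{k-1}}3 .
\]
\end{thm}

We first deduce the main theorem from this recursion.

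\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:epoch} to epoch $k$ with $L_k=2^{m-k}\ln(1/\delta)$, which is at least $4=1/(25\eta)$. All $m$ inequalities hold except with probability at most $\delta+\delta^2+\delta^4+\dots\le2\delta$. When they hold, $S_k\le2190L_k$ for every $k$. Indeed $S_0\le76\ln(m/\delta)\le76L_0$, and by induction
\[
S_k\le730L_k+\tfrac13\cdot2190\cdot2L_k=2190L_k .
\]
By~\eqref{eqn:error}, the error is at most $2190\ln(1/\delta)/T_m$. The two stated inequalities follow from $T\le\frac43T_m$ and $T\ge T_m\ge299\cdot2^{2m-2}\ln(1/\delta)$.\footnote{One may also keep the initial step size $\eta=1/(2\beta\sqrt{3T_1})$ of~\cite{mj} and hold it fixed. The same proof with $L_k=2^{m-k+1}\ln(m/\delta)$ gives error at most $15\beta R^2/2^{2m-2}$. So the three deletions alone yield~\eqref{eqn:target}.}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:epoch}}

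Fix the epoch and write $N=T_k$, $\wb=\wb_k$, $\w_t=\w_k^t$ and $i_t=i_k^t$. Let $\E_t$ denote expectation given all indices drawn before $i_t$. Set
\[
\bd_t=\nabla g_{i_t}(\w_t)-\nabla g_{i_t}(\wb),\qquad
\bxi_t=\bd_t-\E_t\bd_t,\qquad
V_k=\sum_{t=1}^N\E_t\|\bd_t\|^2 .
\]
The algorithm uses the gradient $\nabla\G(\wb)+\bd_t=\nabla\G(\w_t)+\bxi_t$. We start from the regret bound for projected gradient steps, which is deterministic.

\begin{lemma}\label{lem:regret}
Let $\bc,\bd_1,\dots,\bd_N$ be any vectors and let $\x_0\in\W$. Define $\x_1=\Pi_\W(\x_0-\eta\bc)$ and $\x_{t+1}=\Pi_\W(\x_t-\eta(\bc+\bd_t))$. Then for every $\x\in\W$,
\[
\sum_{t=1}^N\dd{\bc+\bd_t}{\x_t-\x}\le\frac4\eta+\frac\eta2\sum_{t=1}^N\|\bd_t\|^2 .
\]
\end{lemma}

For the analysis only, let $\z_1=\wb$ and $\z_{t+1}=\Pi_\W(\z_t+\eta\bxi_t)$. For every $\x\in\W$,
\[
\dd{\nabla\G(\w_t)}{\w_t-\x}=\dd{\nabla\G(\wb)+\bd_t}{\w_t-\x}+\dd{-\bxi_t}{\z_t-\x}+\dd{\bxi_t}{\z_t-\w_t}.
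\]
Sum over $t$. Lemma~\ref{lem:regret} bounds the first sum on the right (take $\bc=\nabla\G(\wb)$) and the second (take $\bc=\mathbf 0$ and the vectors $-\bxi_t$). The result does not depend on $\x$, so
\begin{equation}\label{eqn:SZ}
S_k\le\frac8\eta+\sum_{t=1}^NZ_t,
\qquad\text{where}\quad
Z_t=\frac\eta2\big(\|\bd_t\|^2+\|\bxi_t\|^2\big)+\dd{\bxi_t}{\z_t-\w_t}.
\end{equation}
The next lemma bounds this sum by $V_k$, and the one after it bounds $V_k$ by the regret.

\begin{lemma}\label{lem:tail}
With probability at least $1-e^{-L}$, we have $\sum_{t=1}^NZ_t\le500L+V_k/50$.
\end{lemma}

\begin{lemma}\label{lem:variance}
On every run of the algorithm, $V_k\le2S_k+16S_{k-1}$.
\end{lemma}

Substitute both into~\eqref{eqn:SZ} and use $8/\eta\le200L$. With probability at least $1-e^{-L}$,
\[
S_k\le700L+\frac{2S_k+16S_{k-1}}{50}.
\]
That is, $48S_k\le35000L+16S_{k-1}$, which proves Theorem~\ref{thm:epoch}.\qed

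\section{Conclusions}\label{sec:conclusion}

The high-probability $O(1/T)$ guarantee for mixed optimization follows from one linear recursion for the regret of an epoch. The reason is that regret against all points of the domain controls both the error of the averaged iterate and the variance of the gradients corrected at that iterate. The regularizer, the shrinking domain and the decaying step size of the original algorithm are not needed, and with their printed values each prevents the claimed rate.

Two questions remain for this approach. Because the regret is taken over all of $\W$, our bound involves $R$, and we do not know whether the distance from $\wb_1$ to a minimizer can replace it when smoothness is assumed only on $\W$. It would also be of interest to find an analogue of Lemma~\ref{lem:variance} for accelerated methods.

\appendix

\section{Proof of Lemma~\ref{lem:regret}}

Put $\bd_0=\mathbf 0$. For $0\le t\le N$ and $\x\in\W$, the optimality condition of the projection reads
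\begin{equation}\label{eqn:proj}
2\eta\dd{\bc+\bd_t}{\x_{t+1}-\x}\le\|\x_t-\x\|^2-\|\x_{t+1}-\x\|^2-\|\x_t-\x_{t+1}\|^2 .
\end{equation}
Add $2\eta\dd{\bd_t}{\x_t-\x_{t+1}}\le\eta^2\|\bd_t\|^2+\|\x_t-\x_{t+1}\|^2$ and sum over $1\le t\le N$ to get
\[
2\eta\sum_{t=1}^N\dd{\bc+\bd_t}{\x_t-\x}\le4+\eta^2\sum_{t=1}^N\|\bd_t\|^2+2\eta\dd{\bc}{\x_1-\x_{N+1}} .
\]
The last term is at most $4$, by~\eqref{eqn:proj} with $t=0$ and $\x=\x_{N+1}$.\qed

\section{Proof of Lemma~\ref{lem:tail}}

Let $\sigma_t^2=\E_t\|\bd_t\|^2$, so that $\E_t\|\bxi_t\|^2\le\sigma_t^2$. The points $\w_t$ and $\z_t$ are fixed before $i_t$ is drawn, hence $\E_tZ_t\le\eta\sigma_t^2\le\sigma_t^2/100$. Since $\|\bd_t\|\le2$ and $\|\bxi_t\|\le4$, we have
\[
|Z_t|\le\eta\|\bd_t\|+(2+2\eta)\|\bxi_t\|\le9
\qquad\text{and so}\qquad
\E_tZ_t^2\le(2+3\eta)^2\sigma_t^2\le5\sigma_t^2 .
\]
Take $s=1/500$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
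\[
\E_te^{sZ_t}\le1+\frac{s\sigma_t^2}{100}+5s^2\sigma_t^2\le e^{s\sigma_t^2/50}.
\]
Conditioning successively, we get $\E\exp\big(s\sum_t(Z_t-\sigma_t^2/50)\big)\le1$. By Markov's inequality, the sum in the exponent exceeds $L/s=500L$ with probability at most $e^{-L}$.\qed

\section{Proof of Lemma~\ref{lem:variance}}

For $k=1$ we have $V_1\le4T_1=16S_0$, and $S_1\ge0$ by~\eqref{eqn:error}. For $k\ge2$, let $\bu_1,\dots,\bu_M$ be the $M=N/4$ iterates of the previous epoch whose average is $\wb$. Write
\[
\rho(\x,\y)=\frac1n\sum_{i=1}^n\|\nabla g_i(\x)-\nabla g_i(\y)\|^2,
\qquad\text{so that}\qquad V_k=\sum_{t=1}^N\rho(\w_t,\wb).
\]
For every $\x\in\W$, inequality~\eqref{eqn:coco} and the definition of $S_{k-1}$ give
\[
\frac1M\sum_{j=1}^M\rho(\x,\bu_j)\le\frac1M\sum_{j=1}^M\dd{\nabla\G(\x)-\nabla\G(\bu_j)}{\x-\bu_j}\le\dd{\nabla\G(\x)}{\x-\wb}+\frac{S_{k-1}}M .
\]
Average $\rho(\w_t,\wb)\le2\rho(\w_t,\bu_j)+2\rho(\wb,\bu_j)$ over $j$, and apply this bound at $\x=\w_t$ and at $\x=\wb$:
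\[
\rho(\w_t,\wb)\le2\dd{\nabla\G(\w_t)}{\w_t-\wb}+\frac{4S_{k-1}}M .
\]
Summing over the $N=4M$ values of $t$ gives $V_k\le2S_k+16S_{k-1}$.\qed

\section{Proof of Proposition~\ref{prop:false}}

With $n=1$ there is no randomness. All step sizes are at most $1/100$, because $T_1\ge1350$.

(a) Before projection, the update~\eqref{eqn:old} sends $w$ to $w-\eta_k((1+\lambda_k)w-1)$. Since $\eta_k(1+\lambda_k)<1$, this point lies between $w$ and $1/(1+\lambda_k)$. So does its projection onto an interval containing $w$. In the first two epochs $1/(1+\lambda_k)$ equals $1/17$ and $1/9$, hence $\bar w_2,\bar w_3\le1/9$. All later epochs together move the solution by at most $\sum_{k\ge3}\Delta_k=1/2$. Thus $\bar w_{m+1}\le11/18$, and the error is at least $\frac12(7/18)^2>1/14$. For $m\ge7$ the right side of~\eqref{eqn:target} is less than $1/50$.

The example also locates a faulty step in~\cite{mj}. Lemma~4 there implies that, after an exactly solved epoch, halving $\lambda_k$ does not move the regularized minimizer. Here it moves from $1/17$ to $1/9$.

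(b) Let $g_1(w)=-\epsilon w$ with $\epsilon=2^{-m}/T_1$. The error is $\epsilon(1-\bar w_{m+1})$, so it suffices to show $\bar w_{m+1}\le3/4$.
\begin{itemize}
\item With the decaying step size, $\bar w_{m+1}\le\epsilon\sum_k\eta_kT_k\le\epsilon\,2^mT_1/100=1/100$.
\item With the regularizer, each step $w\mapsto(1-\eta\lambda_k)w+\eta\epsilon$ maps $[0,\epsilon/\lambda_m]$ into itself, and $\epsilon/\lambda_m=1/(32T_1)$.
\item With the shrinking balls, the first two epochs move the solution by at most $5T_1\eta\epsilon\le1/20$, and the others by at most $1/2$ in total.\qed
\end{itemize}

\end{document}
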